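# Sparse Covariance Matrix Estimation Under Invariant Loss: Heavy Tails and the Exponent of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

***Abstract*—A covariance matrix with $s$ nonzero entries can be estimated at the oracle rate $s/n$ in squared Frobenius norm, whether or not the data are sub-Gaussian. We show that this robustness fails for affine-invariant losses such as the entropy and Stein losses. For sub-Gaussian data and $n\gtrsim d$, the invariant error is $O(s\log d/n)$ at every condition number. Under bounded kurtosis it is polynomially larger, even if the support is known and each row has at most ten nonzero entries. For $n\gtrsim\sqrt d$ and a polynomially large condition number, the minimax error lies between $d^{3/\omega-\epsilon}/n$ and, up to logarithms, $d^{3/2}/n$, where $\omega<2.372$ is the exponent of matrix multiplication. The upper bound is attained by a Huberized scoring algorithm. Its exponent is optimal if $\omega=2$, so any estimator with a smaller exponent would prove $\omega>2$. When $d$ is a large power of $n$, no polynomial rate in $n$ is possible: the error is at least of order $dn^{-\epsilon}$, against $d/n$ up to logarithms for Gaussian data. All lower bounds are unconditional and information-theoretic.**

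***Index Terms*—Covariance estimation, sparsity, heavy tails, oracle rate, entropy loss, minimax lower bound, fast matrix multiplication.**

## I. Introduction

An estimated covariance matrix is usually inverted before it is used. Portfolio selection [1], discriminant analysis [2] and beamforming all give the most weight to directions of small variance. They therefore need an estimate that is accurate relative to the true variance in each direction. The entropy and Stein losses measure this kind of accuracy, and they do not change under an invertible linear transformation of the data.

In high dimensions, the standard structural assumption is sparsity. Thresholding [3] is minimax optimal for a range of losses, including Stein's when the eigenvalues are bounded away from zero and infinity [4]. Penalized estimators add positive definiteness [5]. With a concave penalty and a minimal signal strength condition, they reach the oracle rate $s/n$ in squared Frobenius norm for sub-Gaussian data [6]. When the support is known, the problem is a linear covariance model [7], [8]. Finite-sample theory for such models, mainly with Gaussian data, appears in [9], [10].

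Many results indicate that the sub-Gaussian assumption can be dropped at no cost in the rate. Entrywise robust estimators need only four moments [11], [12]. Yu [13], the starting point of this paper, combines the Huber loss, a concave penalty and a log-determinant barrier. That estimator has the oracle Frobenius rate under slightly more than four moments, and the true matrix need only be positive definite. Without sparsity, bounded kurtosis gives the Gaussian rate in operator norm [14] and, up to logarithms, in its affine-invariant version [15].

Heavy tails are thus harmless when there is sparsity but the loss is not invariant, and also when the loss is invariant but there is no sparsity. The applications above call for both. A Frobenius bound gives an invariant bound only after multiplication by the squared condition number. This leaves a basic question open: *does the oracle rate survive heavy tails in invariant loss?*

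We show that it does not, and that the obstruction comes from fast matrix multiplication. Let $d$ be the dimension and $\kappa$ the condition number, and suppose each row has at most ten nonzero entries in known positions. Up to logarithmic factors, the errors are as follows.

| Data | $n\gtrsim d$, $\kappa=d^{C}$ | $d=\kappa=n^{C}$ |
|---|---|---|
| Light tails | at most $d/n$ (sub-Gaussian) | at most $d/n$ (Gaussian) |
| Bounded kurtosis | between $d^{3/\omega-\epsilon}/n$ and $d^{3/2}/n$ | between $dn^{-\epsilon}$ and $d$ |

Here $\epsilon>0$ is arbitrary and $C$ depends on $\epsilon$. Known bounds on $\omega$ give $3/\omega>1.264$. Section IV treats general row sparsity.

The mechanism is simple. A product $a\otimes g$ of independent Gaussian vectors has bounded kurtosis. Its covariance repeats that of $a$ many times, yet each observation contains only one copy of $a$. Written out directly, this covariance has so many nonzero entries that the large error agrees with the rate $s/n$. A fast multiplication algorithm supplies coordinates in which essentially the same model has far fewer nonzero entries, and an invariant loss cannot see the change of coordinates.

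It is classical that fourth cumulants affect efficiency in covariance structure models [16], and that arithmetic computations can be encoded in sparse matrices [17]. To our knowledge, the polynomial separation and its link to $\omega$ are new.

### A. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for the corresponding inner product. The Kronecker product is $\otimes$ and the direct sum is $\oplus$. Scalar functions act on symmetric matrices through their eigenvalues, and $x_+=\max\{x,0\}$. The norms $\|\cdot\|_{L^r}$ and $\|\cdot\|_{\psi_2}$ are the moment and sub-Gaussian norms of a random variable. Positive constants $c,C$ may change from line to line. They are absolute unless a dependence is stated.

## II. Problem Formulation

Let $x_1,\dots,x_n$ be independent copies of a centered vector $x\in\mathbb R^d$ with covariance $\Sigma$. A *$k$-sparse pattern* is a symmetric set $\mathcal S\subseteq\{1,\dots,d\}^2$ that contains the diagonal and has at most $k\le d$ elements in each row. Put $s=kd$. Let $\mathcal L$ be the space of symmetric matrices supported on $\mathcal S$, so that $\dim\mathcal L\le s$.

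**Assumption 1.** *$\Sigma\in\mathcal L$ and $\kappa^{-1}I\preceq\Sigma\preceq I$, where $\kappa\ge2$.*

**Assumption 2.** *$\mathbb E\langle v,x\rangle^4\le K(v^\top\Sigma v)^2$ for all $v\in\mathbb R^d$.*

An unknown mean can be removed by differencing disjoint pairs of observations, which replaces $K$ by $(K+3)/2$.

For positive definite $\Sigma$ and $A$, define

$$D(\Sigma\|A)=\tfrac12\{\operatorname{tr}(A^{-1}\Sigma)-\log\det(A^{-1}\Sigma)-d\},$$

$$\ell(\Sigma,A)=\log\det\frac{\Sigma+A}{2}-\frac12\log\det(\Sigma A).$$

The first is the Kullback–Leibler divergence between $N(0,\Sigma)$ and $N(0,A)$. Up to a factor of two, $D(\Sigma\|\widehat\Sigma)$ is the entropy loss and $D(\widehat\Sigma\|\Sigma)$ is Stein's loss.

The symmetric loss $\ell$ equals $\sum_i\log\cosh(\frac12\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $A^{-1}\Sigma$. It is at most either divergence (Lemma 13), so a lower bound for $\ell$ applies to both.

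**Definition 3.** The *oracle error* $\mathcal R(n,d,k,\kappa,K)$ is the infimum of all $r$ with the following property. For every $k$-sparse pattern there is an estimator, which may depend on $\mathcal S$, $\kappa$ and $K$, such that

$$\Pr\{\ell(\Sigma,\widehat\Sigma)>r\}\le 1/10$$

for every distribution satisfying Assumptions 1 and 2.

No computational restriction is placed on the estimator.

## III. Algorithm

### A. Fast Matrix Multiplication: A Brief Review

**Definition 4.** A *$(b,q,R)$-scheme* consists of matrices $U,V\in\mathbb R^{R\times bq}$ and a linear map $\alpha:\mathbb R^{b\times b}\to\mathbb R^R$ such that

$$U^\top\operatorname{diag}(\alpha(M))\,V=M\otimes I_q\qquad\text{for all }M\in\mathbb R^{b\times b}.\tag{1}$$

This is a bilinear algorithm that multiplies a $b\times b$ matrix by a $b\times q$ matrix using $R$ products. The ordinary algorithm has $R=b^2q$, and Strassen's [18] is a $(2,2,7)$-scheme. Taking $M=I$ in (1) shows that $R\ge bq$.

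For an integer $r\ge1$, let $\omega_r$ be the infimum of all $w$ for which $(b,b^r,O(b^w))$-schemes exist as $b\to\infty$. The exponent of matrix multiplication is $\omega=\omega_1$. We use two published facts:

$$2\le\omega<2.372,\qquad\qquad\inf_r\,(\omega_r-r)=1.\tag{2}$$

For the first, see [19]. The second is due to Lotti and Romani [20]; see also [21]. Schemes enter only our lower bounds.

### B. Robust Covariance Matrix Estimation via Huberized Scoring

Let $\psi(y)=\max\{-1,\min\{y,1\}\}$, the derivative of the Huber loss. Put $T=\lceil4\log(\kappa n)\rceil$ and $m=\lfloor n/T\rfloor$. If $m<576K\sqrt s$, return $\widehat\Sigma=I$.

Otherwise, form $T$ disjoint batches of $m$ observations and set $A_0=I$. For $t=0,\dots,T-1$, let $\Pi_t$ be the orthogonal projection onto $A_t^{-1/2}\mathcal LA_t^{-1/2}$, and compute

$$G_t=\Pi_t\Big(\frac1m\sum_{i\in\text{batch }t}A_t^{-1/2}x_ix_i^\top A_t^{-1/2}\Big),\tag{3}$$

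$$A_{t+1}=A_t^{1/2}\big\{I+\tfrac12\psi(G_t-I)\big\}A_t^{1/2}.\tag{4}$$

Finally, return

$$\widehat\Sigma=\arg\min_{X\in\mathcal L,\ X\succ0}\{\operatorname{tr}(A_T^{-1}X)-\log\det X\}.\tag{5}$$

The output is sparse and positive definite. It requires $T$ least squares problems, $O(T)$ eigendecompositions and one convex program.

Step (3) is Anderson's scoring step [7], and (4) damps it and clips its spectrum. Repeated whitening is also used in [15], [22]. Step (5) is the dual likelihood projection of [23].

## IV. Theoretical Results

We first show that light tails permit the rate $s/n$, up to a logarithm.

**Proposition 5.** *Suppose that Assumption 1 holds and $d\ge2$.*

*(a) If $x$ is Gaussian, there is an estimator, not using $\mathcal S$, with $\mathbb E\,\ell(\Sigma,\widehat\Sigma)\le Cs\log(\kappa dn)/n$ for every $n$.*

*(b) Suppose that $\|\langle v,x\rangle\|_{\psi_2}\le\sigma(v^\top\Sigma v)^{1/2}$ for all $v$, and that $n\ge C\sigma^4d$. There is an estimator, using $\mathcal S$, with $\ell(\Sigma,\widehat\Sigma)\le C\sigma^4s\log d/n$ with probability at least $9/10$.*

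The next proposition turns a saving in multiplications into a loss of statistical accuracy.

**Proposition 6.** *Fix a $(b_0,q_0,R_0)$-scheme with $b_0\ge2$. There is a constant $C_0\ge2$, depending only on the scheme, with the following property. Let $K\ge9$ and $k\ge10$, and let $\tau\ge1$ be an integer such that*

$$n\ge kb_0^\tau,\qquad d\ge C_0k\tau R_0^\tau,\qquad\kappa\ge k^2C_0^\tau.\tag{6}$$

*Then*

$$\mathcal R(n,d,k,\kappa,K)\ \ge\ \frac1{C_0\tau}\Big(\frac{b_0^2q_0}{R_0}\Big)^{\tau}\,\frac sn.\tag{7}$$

*The bound holds already for a family of distributions in which all covariance matrices have the same support, every nonzero correlation is at least $1/5$, and*

$$\|\langle v,x\rangle\|_{L^r}\le r\,\|\langle v,x\rangle\|_{L^2}\qquad\text{for all }v\in\mathbb R^d,\ r\ge2.\tag{8}$$

*Remark 7.* The ratio in (7) is $1$ for ordinary multiplication and $8/7$ for Strassen's scheme. By (8), the hard distributions are sub-exponential, so assuming more moments does not help.

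For $k=10$, their nonzero covariances are bounded below by an absolute constant. They therefore meet the moment and minimal signal strength assumptions of [13] once $n\gtrsim\log d$.

Rectangular schemes give our first main result.

**Theorem 8.** *For every $\epsilon\in(0,1)$ there are $c,C,\gamma>0$, depending only on $\epsilon$, such that the following holds for $K\ge9$ and $k\ge10$. If*

$$\rho:=\min\{n/k,\ (d/k)^\gamma,\ (\kappa/k^2)^\gamma\}\ge C,$$

*then $\mathcal R(n,d,k,\kappa,K)\ge c\,\rho^{1-\epsilon}s/n$. In particular, after adjusting the constants,*

$$\mathcal R(n,d,10,\kappa,9)\ge c\,d\,n^{-\epsilon}\qquad\text{whenever }n\ge C\text{ and }d,\kappa\ge n^{C}.$$

The constant estimator $I$ has loss at most $\frac d2\log\kappa$. So when $d=\kappa=n^C$, heavy-tailed data improve on having no data by a factor of at most order $n^\epsilon\log n$. Gaussian data give loss $O(d\log n/n)$.

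Theorem 8 also shows that the price of heavy tails is polynomial in $\kappa$. It is no worse than polynomial. Indeed, project the sample covariance onto the set in Assumption 1. Its mean squared Frobenius error is at most $Ks/n$, so Lemma 13 gives $\mathcal R\le 5K\kappa^2s/n$.

Square schemes give an explicit exponent, which persists as $n\to\infty$.

**Theorem 9.** *For every $\epsilon\in(0,1/2)$ there are $c,C>0$, depending only on $\epsilon$, such that the following holds for $K\ge9$ and $k\ge10$. If $\rho:=\min\{n/k,(d/k)^{1/\omega}\}\ge C$ and $\kappa\ge k^2\rho^C$, then*

$$\mathcal R(n,d,k,\kappa,K)\ge c\,\rho^{\,3-\omega-\epsilon}\,\frac sn.$$

*In particular, for suitable absolute constants, $\mathcal R(n,d,10,\kappa,9)\ge c\,d^{1.26}/n$ whenever $d\ge C$, $n\ge\sqrt{10d}$ and $\kappa\ge d^C$.*

The upper bound rests on the following inequality.

**Lemma 10.** *Let $z$ be centered with covariance $\Gamma$, and suppose that it satisfies Assumption 2 with $\Gamma$ in place of $\Sigma$. If $\Pi$ is an orthogonal projection of rank at most $s$ on the symmetric matrices, then*

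$$\mathbb E\|\Pi(zz^\top)\|_F^2\le K\sqrt s\,\|\Gamma\|_F^2.$$

**Theorem 11.** *Suppose that Assumptions 1 and 2 hold. For every $n$, the estimator of Section III-B satisfies*

$$\mathbb E\,\ell(\Sigma,\widehat\Sigma)\le\mathbb E\,D(\Sigma\|\widehat\Sigma)\le CK\,\frac{d\sqrt s}{n}\,\log^2(\kappa n).$$

Theorems 9 and 11 meet when $\omega=2$.

**Corollary 12.** *(a) Suppose that $\omega=2$, and fix $K\ge9$ and $\epsilon\in(0,1/2)$. There are $c,C$, depending only on $K$ and $\epsilon$, such that for $k\ge10$, $\min\{n,d\}\ge Ck$ and $\kappa\ge d^C$,*

$$c\,d^{-\epsilon}\ \le\ \frac{\mathcal R(n,d,k,\kappa,K)}{\min\{d,\ d\sqrt s/n\}}\ \le\ C\log^2(\kappa n).$$

*(b) Suppose that, for some $\beta$ and $C$, we have $\mathcal R(n,d,10,\kappa,9)\le Cd^\beta\log^C(\kappa dn)/n$ for all $n,d,\kappa$. Then $\omega\ge3/\beta$.*

## V. Conclusions

Sparse covariance estimation is robust to heavy tails in Frobenius norm, but not in invariant loss. There, passing from sub-Gaussian to sub-exponential data costs a power of the dimension, even for an oracle that knows the support.

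Our bounds concern the worst pattern, and particular patterns may be easier. For bounded row sparsity, the exponent of $d$ lies between $3/\omega$ and $3/2$. We have not determined it unconditionally. Showing that it is below $3/2$ would disprove the conjecture $\omega=2$.

## Appendix A
## Proofs of Statistical Theory

We begin with three lemmata. In Lemmas 14 and 15 and in the proof of Proposition 6, $C$ may depend on the fixed scheme.

**Lemma 13.** *Let $\Sigma,A\succ0$.*

*(a) $\ell(\Sigma,A)\le\min\{D(\Sigma\|A),D(A\|\Sigma)\}$.*

*(b) If $\Sigma,A\succeq\mu I$, then $D(\Sigma\|A)\le\|\Sigma-A\|_F^2/(2\mu^2)$.*

*(c) If $\Sigma,A\preceq2I$, then $\ell(\Sigma,A)\ge\|\Sigma-A\|_F^2/32$.*

*(d) $\sqrt\ell$ is a metric on the positive definite matrices.*

*Proof:* Let $p_A$ be the density of $N(0,A)$. A Gaussian integral gives

$$\int\sqrt{p_\Sigma p_A}=e^{-\ell(\Sigma,A)/2},\tag{9}$$

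and (a) follows from Jensen's inequality. For (b), use

$$D(\Sigma\|A)+D(A\|\Sigma)=\tfrac12\|\Sigma^{-1/2}(\Sigma-A)A^{-1/2}\|_F^2.$$

Part (c) holds because $-\log\det$ is $\frac14$-strongly convex on $\{0\prec X\preceq2I\}$. Part (d) is a theorem of Sra [24]. ∎

**Lemma 14.** *Fix a $(b_0,q_0,R_0)$-scheme and $\tau\ge1$, and put $(b,q,R)=(b_0^\tau,q_0^\tau,R_0^\tau)$. There are a $(b,q,R)$-scheme $(U,V,\alpha)$ and a directed acyclic graph with the following properties.*

*(a) The graph has at most $C\tau R$ nodes, each with at most two parents and two children. It has $bq$ input nodes, which have no parents, and $R$ other nodes, the outputs, which have no children.*

*(b) There are matrices $N_U,N_V$ of edge weights in $[-1,1]$, where entry $(v,w)$ is the weight of the edge from $w$ to $v$. The output-by-input blocks of $(I-N_U)^{-1}$ and $(I-N_V)^{-1}$ are $U$ and $V$.*

*(c) Both inverses have norm at most $C^\tau$. The absolute values of the coefficients of $\alpha$ sum to at most $C^\tau$.*

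*Proof:* Call the given scheme $(U_0,V_0,\alpha_0)$ and put $m_0=b_0q_0$. By rescaling $\alpha_0$, we may assume that the entries of $U_0$ and $V_0$ lie in $[-1,1]$.

Take the $\tau$-th Kronecker powers of $U_0$, $V_0$ and $\alpha_0$. After a fixed reordering of coordinates, (1) holds for $M=M_1\otimes\dots\otimes M_\tau$, and hence for all $M$ by linearity. The sum of the absolute coefficients is multiplicative, which gives the bound on $\alpha$.

To apply $U_0$ to a vector $(w_j)$, introduce nodes $y_{ij}$ and $y'_{ij}$ for $i\le R_0$ and $j\le m_0$, with

$$y_{ij}=y_{i-1,j},\qquad y'_{ij}=y'_{i,j-1}+(U_0)_{ij}\,y_{ij}.$$

Here $y_{0j}=w_j$, and the term $y'_{i0}$ is omitted. The results are the $y'_{im_0}$. This block adds $2R_0m_0$ nodes, and its paths have length at most $R_0+m_0$. We keep edges of weight zero, so the same graph serves for $V_0$.

As in Yates's algorithm [25], compute $U_0^{\otimes\tau}$ by applying $I\otimes U_0\otimes I$ to one tensor factor at a time. Step $j$ uses $R_0^{j-1}m_0^{\tau-j}\le R_0^{\tau-1}$ blocks, which have disjoint inputs. This proves (a).

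Given input values $w$, extended by zeros, the vector $y$ of node values solves $y=N_Uy+w$. This proves (b).

Finally, $\|N_U\|\le2$ and $N_U^j=0$ for $j>(R_0+m_0)\tau$. Summing the Neumann series proves (c). The same argument applies to $N_V$. ∎

Now fix an integer $h\ge3$ and put $p=hb$. Take $2h$ disjoint copies of the graph, $h$ weighted by $N_U$ and $h$ by $N_V$. Let $N$ be the resulting block diagonal weight matrix, and let $P$ be the coordinate projection onto the $2pq$ input nodes. For $\eta\in(0,1]$, put

$$L=(I-N)^\top(\eta P+P^\perp),\qquad P^\perp=I-P.$$

Divide $M\in\mathbb R^{p\times p}$ into $b\times b$ blocks $M_{ij}$. Define a symmetric matrix $\Delta(M)$, indexed by the nodes, as follows. Its entry between output $r$ of the $i$-th $U$-copy and output $r$ of the $j$-th $V$-copy is $\alpha_r(M_{ij})$, and all other entries are zero. Also write

$$\widetilde M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.$$

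**Lemma 15.** *One can take $\eta=C^{-\tau}$ so that, for all $M$,*

$$\Gamma_M:=L^{-1}\{LL^\top+\eta^2\Delta(M)\}L^{-\top}=I+\{(\widetilde M\otimes I_q)\oplus0\}+E(M).\tag{10}$$

*Here the first summand of the direct sum is indexed by the inputs, and*

$$PE(M)P=0,\quad\|E(M)\|\le\|M\|,\quad\|E(M)\|_F\le\|M\|_F,\quad\eta^2\|\Delta(M)\|\le\|M\|.$$

*Proof:* Put $F=(I-N)^{-1}$ and $X=F^\top\Delta(M)F$. Since $\eta L^{-1}=(P+\eta P^\perp)F^\top$,

$$\Gamma_M-I=(P+\eta P^\perp)X(P+\eta P^\perp).$$

The block of $X$ between the inputs of the $i$-th $U$-copy and those of the $j$-th $V$-copy is $U^\top\operatorname{diag}(\alpha(M_{ij}))V=M_{ij}\otimes I_q$. Blocks between copies of the same type vanish. Thus (10) holds with

$$E(M)=\eta(PXP^\perp+P^\perp XP)+\eta^2P^\perp XP^\perp.$$

For each $r$, the $h\times h$ matrix $[\alpha_r(M_{ij})]_{ij}$ is a linear combination of submatrices of $M$, with the coefficients of $\alpha_r$. By Lemma 14(c), the norms of $\Delta(M)$ and $X$ are therefore at most $C^\tau$ times the norm of $M$. This holds for both the spectral and the Frobenius norm. Taking $\eta=C^{-\tau}$ with a larger $C$ completes the proof. ∎

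### A. Proof of Proposition 5

*Proof of (a):* We use the standard argument for maximum likelihood on a net [26]. There are at most $d^s$ patterns. For each pattern, the set in Assumption 1 lies in a Frobenius ball of radius $\sqrt d$ in a space of dimension at most $s$. It therefore contains a $\kappa^{-1}\sqrt{d/n}$-net with at most $(1+2\kappa\sqrt n)^s$ points.

Let $\mathcal N$ be the union of these nets, and let $\widehat\Sigma$ maximize the likelihood over $\mathcal N$. By Lemma 13(b), some $\Sigma'\in\mathcal N$ has $D(\Sigma\|\Sigma')\le d/(2n)$.

Put $\Lambda(A)=\sum_i\log\{p_A(x_i)/p_\Sigma(x_i)\}$. By (9), $\exp\{\frac12\Lambda(A)+\frac n2\ell(\Sigma,A)\}$ has mean one for each $A$. Summing over $\mathcal N$ and applying Jensen's inequality gives

$$\mathbb E\Lambda(\widehat\Sigma)+n\,\mathbb E\,\ell(\Sigma,\widehat\Sigma)\le2\log|\mathcal N|.$$

Since $\mathbb E\Lambda(\widehat\Sigma)\ge\mathbb E\Lambda(\Sigma')\ge-d/2$, the claim follows.

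*Proof of (b):* Let $A$ be the sample covariance of the first half of the data. With probability at least $0.95$, we have $\frac12\Sigma\preceq A\preceq2\Sigma$ [27, Theorem 4.6.1]. Condition on such an $A$.

Put $z=A^{-1/2}x$ and $\Gamma=\operatorname{cov}(z)$. Compute $G$ as in (3), using $A$ and the second half of the data. Let $G'$ be $G$ with its eigenvalues clipped to $[1/2,2]$, and return $A^{1/2}G'A^{1/2}$. Clipping is a Frobenius projection onto a convex set containing $\Gamma$. By Lemma 13, the loss is at most $2\|G-\Gamma\|_F^2$.

Let $B_1,\dots,B_r$ be an orthonormal basis of $A^{-1/2}\mathcal LA^{-1/2}$. By Markov's inequality, it suffices to prove

$$\mathbb E\sum_j(z^\top B_jz)^2\le C\sigma^4s\log d.\tag{11}$$

Put $W=I+\sum_jB_j^2$, so that $\operatorname{tr}W\le2s$. Let $Z(z)$ be the $d\times r$ matrix with columns $W^{-1/2}B_jz$. Then

$$\sum_j(z^\top B_jz)^2=\|Z(z)^\top W^{1/2}z\|^2\le\|Z(z)\|^2\,z^\top Wz.\tag{12}$$

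For $g\sim N(0,I)$, we have $\mathbb EZ(g)Z(g)^\top=I-W^{-1}\preceq I$ and $\mathbb EZ(g)^\top Z(g)=[\operatorname{tr}(B_iW^{-1}B_j)]_{ij}\preceq I$. The bound for matrix Gaussian series [28, Theorem 4.1.1] gives $\mathbb E\|Z(g)\|\le\sqrt{2\log(d+r)}$.

Next, $\|Z(z)\|=\sup_{v\in\mathcal V}\langle v,z\rangle$, where $\mathcal V$ consists of the vectors $(\sum_jy_jB_j)W^{-1/2}y'$ with $\|y\|=\|y'\|=1$. This is a symmetric subset of the unit ball. For any such set, Talagrand's sub-Gaussian comparison theorem [27, Sections 8.5–8.6] gives

$$\Big\|\sup_{v\in\mathcal V}\langle v,z\rangle\Big\|_{L^4}\le C\sigma\Big(1+\mathbb E\sup_{v\in\mathcal V}\langle v,g\rangle\Big).$$

Here the right side is at most $C\sigma\sqrt{\log d}$. Minkowski's inequality gives $\|z^\top Wz\|_{L^2}\le C\sigma^2s$. Applying the Cauchy–Schwarz inequality to (12) proves (11). ∎

### B. Proof of Proposition 6

*Proof:* Use the construction of Lemma 15 with $h=\lfloor(k-4)/2\rfloor$. Then $h\ge\max\{3,k/4\}$, and $3\le p\le n$ by (6). We consider only matrices with $\|M\|\le1/4$. For these, the eigenvalues of $\Gamma_M$, $I+2\widetilde M$ and $I+2E(M)$ lie in $[1/2,3/2]$.

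*Step 1: a distribution with covariance $\Gamma_M$.* Take independent vectors

$$a\sim N(0,I_{2p}+2\widetilde M),\qquad g\sim N(0,I_q),\qquad\zeta\sim N(0,I+2E(M)),$$

and an independent standard Gaussian vector $g'$ indexed by the non-input nodes. Put

$$z=\frac1{\sqrt2}\{(a\otimes g,\ g')+\zeta\}.$$

By (10), $z$ is centered with covariance $\Gamma_M$. Denote its law by $\mathbb P_M$.

For $H\succeq-I/2$ we have $D(I+H\|I)\le\|H\|_F^2/2$. The map from $(a,g,g',\zeta)$ to $z$ does not depend on $M$, so data processing gives

$$\mathrm{KL}(\mathbb P_M\|\mathbb P_0)\le2\|\widetilde M\|_F^2+2\|E(M)\|_F^2\le6\|M\|_F^2.\tag{13}$$

On the other hand, the input block of (10) gives

$$\|\Gamma_M-\Gamma_{M'}\|_F^2\ge2q\,\|M-M'\|_F^2.\tag{14}$$

The factor $q$, which is present in (14) and absent from (13), is the source of the lower bound.

*Step 2: sparse coordinates.* The vector $Lz$ has covariance $\Sigma^0=LL^\top+\eta^2\Delta(M)$, which is already sparse. We add coordinates to make all the nonzero entries large.

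Define *groups* of nodes of two kinds. Each non-input node forms a group with its parents. For each $r\le R$, the $2h$ outputs with index $r$ form a group. Every node lies in at most three groups. Let $Q$ be the node-by-group incidence matrix, let $\xi$ be an independent standard Gaussian vector indexed by the groups, and put

$$y=(Lz+2Q\xi,\ \xi),\qquad\operatorname{cov}(y)=\begin{pmatrix}\Sigma^0+4QQ^\top&2Q\\2Q^\top&I\end{pmatrix}.\tag{15}$$

This is an invertible linear image of $(z,\xi)$, and the map does not depend on $M$. Its dimension $d_0$ is at most $Ck\tau R$.

For distinct nodes $u$ and $v$,

$$\Sigma^0_{uv}=\sum_{w\text{ not an input}}(I-N)_{wu}(I-N)_{wv}+\eta^2\Delta(M)_{uv}.$$

Each nonzero term has absolute value at most one and corresponds to a different group containing both nodes. Hence $|\Sigma^0_{uv}|\le(QQ^\top)_{uv}$. The corresponding entry of (15) is therefore at least $3$ if $u$ and $v$ share a group, and zero otherwise.

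The variances in (15) are at most $3+12=15$. Thus the support does not depend on $M$, and every nonzero correlation is at least $1/5$.

The row of a non-output node has at most $1+3\cdot3=10$ nonzero entries. The row of an output has at most $2h+4$, and the row of a group has at most $2h+1$. The pattern is therefore $k$-sparse.

Finally, $\|Q\|^2\le3k$, $\|L\|\le3$ and $\|L^{-1}\|\le C^\tau$. The eigenvalues of (15) thus lie in $[(kC^\tau)^{-1},C_1k]$, where $C_1\ge1$ is absolute.

*Step 3: the full vector.* Let $J=\lfloor d/d_0\rfloor$. By (6), $J\ge d/(2d_0)$ if $C_0$ is large. Concatenate $J$ independent vectors of the form (15), with parameters $M^{(1)},\dots,M^{(J)}$. Pad with independent standard Gaussians to reach dimension $d$, and divide by $\sqrt{C_1k}$. Call the result $x$. By Step 2 and (6), it satisfies Assumption 1.

Conditionally on the $J$ copies of $g$, the variable $\langle v,x\rangle$ is centered Gaussian. Its conditional variance is a nonnegative constant plus a positive semidefinite quadratic form in those copies. It can therefore be written as $\sigma_0^2+\sum_i\lambda_i\chi_i^2$, with $\lambda_i\ge0$ and standard Gaussian $\chi_i$. Let $\mu_r=\|\chi_1\|_{L^r}$. For $r\ge2$, Minkowski's inequality gives

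$$\|\langle v,x\rangle\|_{L^r}\le\mu_r\Big(\sigma_0^2+\mu_r^2\sum_i\lambda_i\Big)^{1/2}\le\mu_r^2\,\|\langle v,x\rangle\|_{L^2}.$$

Since $\mu_4^8=9$ and $\mu_r^2\le r$, this proves Assumption 2 and (8).

*Step 4: the information bound.* By comparison with a Gaussian matrix, a uniformly random $p\times p$ sign matrix has expected norm at most $\sqrt{\pi/2}\cdot2\sqrt p\le3\sqrt p$. So at least half of all sign matrices have norm at most $6\sqrt p$. Draw $S^{(1)},\dots,S^{(J)}$ independently and uniformly from these, and put

$$M^{(j)}=\theta S^{(j)},\qquad\theta=\frac1{24\sqrt n}.$$

Then $\|M^{(j)}\|\le1/4$, because $p\le n$.

The array $S$ of all $Jp^2$ signs has entropy at least $J(p^2-1)\log2\ge\frac89Jp^2\log2$. By (13), its mutual information with the sample is at most $6n\theta^2Jp^2=Jp^2/96$.

Given any estimator $\widehat\Sigma$, let $\widehat S$ be an admissible array whose covariance $\Sigma_{\widehat S}$ is closest to $\widehat\Sigma$ in $\ell$. Let $\delta$ be the fraction of signs on which $S$ and $\widehat S$ differ, and let $H_2$ be the binary entropy function. Subadditivity and concavity of entropy bound the conditional entropy of $S$ given $\widehat S$ by $Jp^2H_2(\mathbb E\delta)$. Hence

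$$H_2(\mathbb E\delta)\ge\tfrac89\log2-\tfrac1{96}>0.6>H_2(1/4).$$

So $\mathbb E\delta\ge1/4$. Since $\delta\le1$, it follows that $\Pr\{\delta\ge1/8\}\ge1/7$.

One fixed congruence maps each $\Sigma_S$ to $\Gamma_{M^{(1)}}\oplus\dots\oplus\Gamma_{M^{(J)}}\oplus I$, and $\ell$ is invariant under congruence. By Lemma 13(d), Lemma 13(c) and (14),

$$\ell(\Sigma_S,\widehat\Sigma)\ge\tfrac14\,\ell(\Sigma_S,\Sigma_{\widehat S})\ge\tfrac14\cdot\tfrac1{32}\cdot2q\cdot4\theta^2\,\delta Jp^2.$$

With probability at least $1/7$ under the prior, the loss is therefore at least

$$\frac{q\theta^2Jp^2}{128}\ \ge\ \frac{q\,(kb)^2\,d}{Cn\,k\tau R}\ =\ \frac1{C\tau}\cdot\frac{b^2q}{R}\cdot\frac sn.$$

The same probability bound then holds for some fixed $S$. Since $1/7>1/10$, this proves (7). ∎

### C. Proof of Theorem 8

*Proof:* By (2), choose $r$ with $\omega_r<r+1+\epsilon/2$. For large $b_0$ there is a scheme with $q_0=b_0^r$ and $R_0\le b_0^{r+1+\epsilon/2}$. For this scheme, $b_0^2q_0/R_0\ge b_0^{1-\epsilon/2}$.

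Choose $\gamma$ so that $b_0^{1/\gamma}\ge2C_0R_0$, and put $\tau=\lfloor\log_{b_0}\rho\rfloor$. This is at least one when $\rho\ge b_0$. We have $b_0^\tau\le n/k$ and

$$(2C_0R_0)^\tau\le\rho^{1/\gamma}\le\min\{d/k,\ \kappa/k^2\},$$

so (6) holds. The factor multiplying $s/n$ in (7) is at least $(\rho/b_0)^{1-\epsilon/2}/(C_0\tau)\ge c\rho^{1-\epsilon}$.

In the special case, $\rho=n/10$ and $s=10d$. ∎

### D. Proof of Theorem 9

*Proof:* Put $\epsilon'=\epsilon/3$, and choose a scheme with $q_0=b_0\ge2$ and $R_0\le b_0^{\omega+\epsilon'}$. Let $\tau$ be the largest integer with $b_0^\tau\le\rho^{1-\epsilon'}$. Since $\omega\ge2$,

$$R_0^\tau\le\rho^{(1-\epsilon')(\omega+\epsilon')}\le\rho^{\omega-\epsilon'}.$$

For large $\rho$, we have $\tau\ge1$ and $C_0\tau R_0^\tau\le\rho^\omega\le d/k$. Also $b_0^\tau\le n/k$ and $C_0^\tau\le\rho^C$. Thus (6) holds.

The factor multiplying $s/n$ in (7) is at least

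$$\frac{c\,\rho^{(1-\epsilon')(3-\omega-\epsilon')}}{\log\rho}\ge c'\rho^{\,3-\omega-\epsilon}.$$

In the special case, $\rho=(d/10)^{1/\omega}$, and the bound is of order $d^{(3-\epsilon)/\omega}/n$. By (2), the exponent exceeds $1.26$ when $\epsilon=0.01$. ∎

### E. Proof of Lemma 10

*Proof:* Let $\mathcal T$ be the operator $B\mapsto\mathbb E[(z^\top Bz)zz^\top]$ on the symmetric matrices. Then

$$\mathbb E\|\Pi(zz^\top)\|_F^2=\operatorname{tr}(\Pi\mathcal T)\le\sqrt s\,\{\operatorname{tr}\mathcal T^2\}^{1/2}.$$

If $z'$ is an independent copy of $z$, then $\operatorname{tr}\mathcal T^2=\mathbb E\langle z,z'\rangle^4\le K\,\mathbb E(z^\top\Gamma z)^2$.

Let $(\lambda_i,v_i)$ be the eigenpairs of $\Gamma$. By Minkowski's inequality,

$$\|z^\top\Gamma z\|_{L^2}\le\sum_i\lambda_i\|\langle v_i,z\rangle^2\|_{L^2}\le\sqrt K\sum_i\lambda_i^2.$$

Hence $\operatorname{tr}\mathcal T^2\le K^2\|\Gamma\|_F^4$. ∎

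### F. Proof of Theorem 11

*Proof:* If $m<576K\sqrt s$, then $n\le CK\sqrt s\,T$, and the bound $D(\Sigma\|I)\le\frac d2\log\kappa\le dT$ proves the claim. So assume that $\beta:=2K\sqrt s/m\le1/288$. Define

$$\Gamma_t=A_t^{-1/2}\Sigma A_t^{-1/2},\qquad e_t=\|G_t-\Gamma_t\|_F,\qquad u_t=\|(\Gamma_t-I)_+\|_F.$$

Note that $u_0=0$. We repeatedly use the fact that a Lipschitz scalar function has the same Lipschitz constant on symmetric matrices in the Frobenius norm.

*Step 1: underestimated directions.* The batch used at stage $t$ is independent of $A_t$, and $\Pi_t\Gamma_t=\Gamma_t$. Assumption 2 is preserved by linear maps, and $\|\Gamma_t\|_F^2\le2(d+u_t^2)$. Lemma 10 therefore gives

$$\mathbb Ee_t^2\le\beta\,(d+\mathbb Eu_t^2).\tag{16}$$

Put $a(y)=1+\frac12\psi(y-1)\in[\frac12,\frac32]$ and $f(y)=y/a(y)$. The function $f$ equals $2y$ for $y\le0$, $2y/(1+y)$ for $0\le y\le2$, and $2y/3$ for $y\ge2$. It is $2$-Lipschitz and satisfies $(f(y)-1)_+\le\frac23(y-1)_+$.

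By (4), $\Gamma_{t+1}$ has the same eigenvalues as

$$a(G_t)^{-1/2}\Gamma_t\,a(G_t)^{-1/2}=f(G_t)+a(G_t)^{-1/2}(\Gamma_t-G_t)\,a(G_t)^{-1/2}.$$

This matrix is within $4e_t$ of $f(\Gamma_t)$ in Frobenius norm. Hence $u_{t+1}\le\frac23u_t+4e_t$, and so $u_{t+1}^2\le\frac23u_t^2+48e_t^2$. With (16), this gives $\mathbb Eu_{t+1}^2\le\frac56\mathbb Eu_t^2+48\beta d$. By induction,

$$\mathbb Eu_t^2\le288\beta d,\qquad\mathbb Ee_t^2\le2\beta d.\tag{17}$$

*Step 2: a potential function.* Put

$$\Phi(X)=2D(\Sigma\|X),\qquad w_t=\tfrac12(3/4)^{T-t},\qquad V_t=(1-w_t)\Sigma+w_tA_t.$$

Write $\psi(G_t-I)=\Gamma_t-I+E_t$. Since $\Gamma_t\succ0$, we have $\|E_t\|_F\le e_t+u_t$. By (4),

$$V_{t+1}-\Sigma=\tfrac23(V_t-\Sigma)+\tfrac23w_tA_t^{1/2}E_tA_t^{1/2}.$$

Define $H$ and $X$ by $V_t^{-1/2}\Sigma V_t^{-1/2}=I+H$ and $V_t^{-1/2}V_{t+1}V_t^{-1/2}=I+X$. Since $w_tA_t\preceq V_t$, the last display gives

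$$X=H/3+Z,\qquad\|Z\|_F\le\tfrac23(e_t+u_t).$$

Also, $A_{t+1}\succeq A_t/2$ and $1-w_{t+1}\ge\frac23(1-w_t)$. Hence $I+X\succeq\frac23I$.

Let $Y=X(I+X)^{-1}$. Using $\log\det(I+X)\le\operatorname{tr}X$ and $X-Y=YX$, we obtain

$$\begin{aligned}\Phi(V_{t+1})-\Phi(V_t)&=-\operatorname{tr}\{Y(I+H)\}+\log\det(I+X)\\&\le\langle Y,X-H\rangle=-2\langle Y,X\rangle+3\langle Y,Z\rangle\\&\le-\tfrac43\|Y\|_F^2+3\|Y\|_F\|Z\|_F\\&\le\tfrac{27}{16}\|Z\|_F^2\le\tfrac32(e_t^2+u_t^2).\end{aligned}\tag{18}$$

*Step 3: the endpoints.* Let $\phi(\mu)=\log\mu+1/\mu-1$. Then $\Phi(A)$ is the sum of $\phi$ over the eigenvalues of $\Sigma^{-1}A$.

The eigenvalues of $\Sigma^{-1}V_0$ lie in $[1,1+w_0\kappa]$, and $w_0\kappa\le1/n$ by the choice of $T$. Since $\phi(\mu)\le(\mu-1)^2/2$ for $\mu\ge1$, we get $\Phi(V_0)\le d/n$.

At the other end, $V_T=(\Sigma+A_T)/2$. For $\mu\ge1$, comparing derivatives gives $\phi(\mu)\le4\phi((1+\mu)/2)$. For $\mu<1$, we have $\phi(\mu)\le(1/\mu-1)^2/2$. Thus $\Phi(A_T)\le4\Phi(V_T)+u_T^2/2$.

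Summing (18) over $t$ and using (17) gives

$$\mathbb E\,D(\Sigma\|A_T)\le2d/n+CT\beta d\le CKd\sqrt s\,T^2/n.$$

*Step 4: the projection.* The minimizer in (5) exists because $A_T\succ0$ and $I\in\mathcal L$. Its first-order condition says that $A_T^{-1}-\widehat\Sigma^{-1}$ is orthogonal to $\mathcal L$. Since $\Sigma-\widehat\Sigma\in\mathcal L$,

$$D(\Sigma\|A_T)=D(\Sigma\|\widehat\Sigma)+D(\widehat\Sigma\|A_T)\ge D(\Sigma\|\widehat\Sigma).$$

Lemma 13(a) completes the proof. ∎

### G. Proof of Corollary 12

*Proof:* If $\omega=2$, the quantity $\rho$ in Theorem 9 satisfies $\rho\le d$ and $\rho s/n=\min\{d,d\sqrt s/n\}$. This gives the lower bound in (a). The upper bound follows from Theorem 11, Markov's inequality and $\ell(\Sigma,I)\le\frac d2\log\kappa$.

For (b), apply Theorem 9 with $k=10$, $n=d$ and $\kappa$ a sufficiently large fixed power of $d$. Letting $d\to\infty$ gives $\beta\ge(3-\epsilon)/\omega$. Now let $\epsilon\to0$. ∎
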